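# The Convexity Radius of Matrix Completion on the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Grassmannian landscape theorem of Ahn and Suarez from fully to partially observed matrices, for the same unregularized cost. Suppose that each entry of a $\mu$-incoherent $m\times n$ matrix ($m\le n$) of rank $r$ and condition number $\kappa$ is observed with probability $p\gtrsim\mu r\log n/m$, the rate needed for identifiability. We prove that the largest ball around the truth on which the cost is geodesically convex has radius of order $\sqrt p/\kappa$. For small $p$ we find the exact constant for every $\kappa$; when $\kappa=1$, the radius is asymptotically $\sqrt{p/3}$. On incoherent, well-sampled subspaces, the escaping directions beyond the angle $\pi/4$ persist under sparse sampling. On the same subspaces, for square matrices, convexity in a ball of constant radius has sampling threshold of order $n^{-1/2}$.

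## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$, given its entries on a random set $\Omega$ of density $p$. A common approach fits a product $XY^\top$ to these entries. Eliminating $Y$ by least squares leaves

$$f(X)=\frac1{2p}\min_{Y\in\mathbb R^{n\times r}}\sum_{(i,j)\in\Omega}\big(XY^\top-M\big)_{ij}^2.\tag{1.1}$$

This depends only on the column space of $X$, so it is a function on the Grassmannian.

Ahn and Suarez (2021) describe $f$ for $p=1$ through the principal angles between $X$ and the column space of $M$. Their theorem has a convex half and an escaping half. The Hessian is positive semidefinite when all angles are at most $\pi/4$, and it has a negative direction otherwise. The convex half holds when the singular values of $M$ are equal, but in general its radius must shrink with the condition number $\kappa$ (Alimisis and Vandereycken, 2022). For $p<1$, Ahn and Suarez report simulations that resemble the fully observed landscape, and they leave the theory open.

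This paper supplies that theory, with three results.

1. **The convexity radius (Theorem 6, the main result).** As soon as $p\gtrsim\mu r\log n/m$, the radius of geodesic convexity is of order $\sqrt p/\kappa$. For small $p$ it equals
$$(1+o(1))\,\beta(\kappa)\sqrt p,$$
where $\beta$ is an explicit function and the error vanishes as $p\to0$ and $pm/(\mu r\log n)\to\infty$. The sampling condition does not involve $\kappa$, and no incoherence is assumed of $X$.

2. **The global landscape (Theorem 7).** Consider incoherent subspaces that are well sampled in every column, with rank, incoherence and $\kappa$ bounded. The escaping half holds on them for $p\gtrsim\log n/m$, and every critical point among them other than the truth is a strict saddle. The convex half holds on them for $p\gtrsim m^{-1/2}+\log n/m$.

3. **A matching obstruction (Theorem 8).** The rate $m^{-1/2}$ cannot be lowered, even for the square all-ones matrix.

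The first result comes from a uniform formula for the Hessian near the truth (Theorem 4). It shows that, to second order, the cost behaves like a sum over rows of one bounded nonconvex function. Convexity is first lost when a single row of $X$ moves by $\beta(\kappa)\sqrt p$.

### 1.1 Related work

The cost (1.1) and its variants underlie the methods of Dai et al. (2012) and Boumal and Absil (2015); see also Hong and Fitzgibbon (2015). For $p=1$ it is a block Rayleigh quotient, whose convexity region was studied by Alimisis and Vandereycken (2022). Luo and García Trillos (2022) prove geodesic convexity for factorized losses under restricted strong convexity, which entrywise sampling does not satisfy. We know of no earlier determination of the convexity radius of (1.1) for $p<1$.

Existing local results for matrix completion are mainly of two kinds. Keshavan et al. (2010) and Ma et al. (2020) work among incoherent points. In particular, Lemma 7 of Ma et al. bounds the Hessian of a Euclidean factorized loss from below, in a small row-wise neighborhood and for $p\gtrsim\kappa^2\mu r\log n/n$. Wei et al. (2020) and Cai et al. (2026, Theorem 4.1) prove that Riemannian gradient descent on fixed-rank matrices contracts in a Frobenius ball whose radius is proportional to $\sqrt p$. The scale $\sqrt p$ is therefore known as a sufficient condition for convergence. Theorem 6 shows that it is the true scale of convexity for (1.1), and gives the constant. Its sampling rate matches the lower bound of Candès and Tao (2010), which Hariri (2026) recently attained with a nonconvex algorithm.

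Globally, Ge et al. (2016, 2017) and Chen and Li (2019) exclude spurious local minima for Euclidean objectives with an incoherence penalty. Theorem 7 does not improve on their sampling rates. It concerns a different cost, and gives the sign of the Hessian in terms of principal angles at noncritical points as well.

### 1.2 Setting and notation

**Setting.** Let $2r\le m\le n$ and $M=U\Sigma V^\top$, where $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r>0)$ and $\kappa=\sigma_1/\sigma_r$. The rows of $U$ and $V$ satisfy $|u_i|^2\le\mu r/m$ and $|v_j|^2\le\mu r/n$. The indicators $\delta_{ij}$ of $\Omega$ are independent Bernoulli($p$) variables. We write $m_j=U\Sigma v_j$ for column $j$ of $M$, and set
$$P_j=p^{-1/2}\operatorname{diag}(\delta_{1j},\dots,\delta_{mj}).$$

**Notation.** The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The largest row norm is $\|\cdot\|_{2,\infty}$. For a family of vectors $(a_j)_{j\le n}$, put
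$$[\![a_j]\!]=\Big(\sum_j|a_j|^2\Big)^{1/2},\qquad [\![a_j]\!]_i=\Big(\frac1p\sum_j\delta_{ij}|a_j|^2\Big)^{1/2}\le p^{-1/2}[\![a_j]\!].$$
The letters $c,C$ denote positive absolute constants that may change between occurrences, and constants in $O(\cdot)$ are absolute. "With high probability" means with probability at least $1-Cn^{-10}$.

## 2 Background

### 2.1 The Grassmannian

Let $[X]\in\mathrm{Gr}(m,r)$ be the column space of a full-rank matrix $X$. Tangent vectors at $[X]$ are represented by matrices $\Delta$ with $X^\top\Delta=0$, and have length $\|\Delta(X^\top X)^{-1/2}\|_F$. The geodesic with this velocity is $[X+t\Delta+O(t^3)]$ (Edelman et al., 1998). Hence
$$\operatorname{hess}f([X])[\Delta,\Delta]=H(X,\Delta):=\frac{d^2}{dt^2}\Big|_{t=0}f(X+t\Delta)\qquad\text{if }X^\top\Delta=0.$$

Let $\Theta$ be the diagonal matrix of principal angles between $[X]$ and $[U]$, and let $\theta=\|\Theta\|$. If $\theta<\pi/2$, then $[X]=[U+W]$ for a unique $W$ with $U^\top W=0$. The singular values of $W$ are the tangents of the principal angles.

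For $1\le s\le r$, define
$$\mathcal N_s(\phi)=\{[X]:\ \|\Theta\|\le\phi,\ \|\Theta\|_F\le\sqrt s\,\phi\}.$$
Thus $\mathcal N_1(\phi)$ is the Riemannian ball of radius $\phi$, which is geodesically convex for $\phi<\pi/4$. The set $\mathcal N_r(\phi)$ is the principal-angle neighborhood of Ahn and Suarez.

### 2.2 Sampling estimates

**Lemma 1 (sampling).** Let $0<\eta\le1/20$, $p\ge C\eta^{-2}\mu r\log n/m$ and $\zeta=3\sqrt p+\eta$. With high probability, the following hold for all indices, all $D\in\mathbb R^{m\times r}$ and all matrices $R$ with $r$ columns:

- (S1) $\|U^\top P_j^2U-I\|\le\eta$.
- (S2) $(1-\eta)\|R\|_F^2\le[\![Rv_j]\!]_i^2\le(1+\eta)\|R\|_F^2$.
- (S3) $[\![\delta_{kj}Rv_j]\!]_i\le\zeta\|R\|_F$ for $k\ne i$.
- (S4) $[\![U^\top(P_j^2-I)Dv_j]\!]\le\eta\|D\|_F$.
- (S5) $[\![\,\|U^\top(P_j^2-I)D\|_F\,Rv_j]\!]\le\eta\|D\|_F\|R\|_F$.

*Proof.* Let $\mathcal P$ be the orthogonal projection onto the space of matrices $UA^\top+DV^\top$, and let $\mathcal P_\Omega$ set the unobserved entries to zero. Since $\|\mathcal P(e_ie_j^\top)\|_F^2\le2\mu r/m$, the matrix Bernstein inequality (Tropp, 2012) gives, with high probability,
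$$\|\mathcal P(p^{-1}\mathcal P_\Omega-\mathcal I)\mathcal P\|\le\eta.$$
This is the tangent-space estimate of Candès and Recht (2009).

Testing it on $Uae_j^\top$ gives (S1), and testing it on $e_ia^\top V^\top$ gives (S2). Testing it on the pair $UA^\top$, $DV^\top$ and maximizing over $\|A\|_F=1$ gives (S4). For (S5), apply (S4) to each matrix $De_le_k^\top R$, square, and sum over $l$ and $k$.

For (S3), the matrix $\sum_jp^{-1}\delta_{ij}\delta_{kj}v_jv_j^\top$ has mean $pI$. Its summands are independent and positive semidefinite, with norms at most $\ell=\mu r/(pn)$. By the matrix Chernoff inequality, its norm exceeds $\zeta^2$ with probability at most $r(ep/\zeta^2)^{\zeta^2/\ell}\le r3^{-\eta^2/\ell}$. Take a union bound over $i\ne k$. ∎

## 3 The cost and its derivatives

The cost splits over columns:
$$f(X)=\frac12\sum_j\min_y|P_j(Xy-m_j)|^2.$$
Call $[X]$ *nonsingular* if every $G_j=X^\top P_j^2X$ is invertible. Then $f$ is smooth near $[X]$, and the minimizers are $y_j=G_j^{-1}X^\top P_j^2m_j$. The following calculation is standard in variable projection.

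**Proposition 2 (derivatives).** At a nonsingular $X$, for every $\Delta\in\mathbb R^{m\times r}$,
$$Df(X)[\Delta]=\sum_j(Xy_j-m_j)^\top P_j^2\Delta y_j,\qquad H(X,\Delta)=[\![P_j\Delta y_j]\!]^2-\sum_jh_j^\top G_j^{-1}h_j,\tag{3.1}$$
where $h_j=X^\top P_j^2\Delta y_j+\Delta^\top P_j^2(Xy_j-m_j)$.

*Proof.* Consider $\frac12|P_j((X+t\Delta)y-m_j)|^2$ at $(t,y)=(0,y_j)$. Its $y$-derivative vanishes. Its second derivatives in $tt$, $ty$ and $yy$ are $|P_j\Delta y_j|^2$, $h_j$ and $G_j$. Minimizing over $y$ preserves the first $t$-derivative and replaces the second by the Schur complement. ∎

We also record the known fully observed picture, in the form needed later.

**Proposition 3 (full observation).** For $p=1$, orthonormal $X$ and a unit tangent vector $\Delta$, the Hessian is
$$H_{\rm full}(X,\Delta)=\|\Delta X^\top M\|_F^2-\|\Delta^\top M\|_F^2\ \ge\ \sigma_r^2\cos^2\theta-\sigma_1^2\sin^2\theta.$$
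Suppose $\theta>\pi/4$. Let $Xa$ and $u\in[U]$ be unit principal vectors for $\theta$, and put $w=(u-\cos\theta\,Xa)/\sin\theta$. Then $wa^\top$ is a unit tangent vector, and $H_{\rm full}(X,wa^\top)\le\sigma_r^2\cos2\theta$.

*Proof.* In (3.1) we have $G_j=I$, $y_j=X^\top m_j$ and $h_j=-\Delta^\top m_j$. The lower bound follows from $\sigma_r(X^\top M)\ge\sigma_r\cos\theta$ and $\|(I-XX^\top)M\|\le\sigma_1\sin\theta$. Finally, $UU^\top Xa=\cos\theta\,u$ and $UU^\top w=\sin\theta\,u$, so $H_{\rm full}(X,wa^\top)=|M^\top u|^2\cos2\theta$. ∎

## 4 Local geometry of the partially observed case

Throughout this section we scale $M$ so that $\sigma_r=1$, and we work on the event of Lemma 1.

> **Local coordinates.** Write $X=U+W$ with $U^\top W=0$. Let $B=W/\sqrt p$ have rows $b_i$, and assume $\|B\|\le3/4$. Let $\Delta$ be a tangent vector with rows $d_i$, normalized by $\|\Delta\Sigma\|_F=1$. Put
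> $$L=\|B\Sigma\|_F,\qquad z_j=\Sigma v_j,\qquad t_j=y_j-z_j,\qquad\Gamma_j=U^\top P_j^2W.$$

We first collect some consequences. Since $\|\Delta\|_F\le1$, the tangent vector has length at most one, and every family $(a_j)$ satisfies
$$[\![\,\|P_j\Delta\|_F\,a_j]\!]^2=\sum_i|d_i|^2[\![a_j]\!]_i^2\le\max_i[\![a_j]\!]_i^2.\tag{4.1}$$

The rows of $P_jW$ are $\delta_{ij}b_i$, so $\|P_jW\|\le\|B\|$. By (S1), the singular values of $P_jX$ lie in $[1/5,2]$. Thus $[X]$ is nonsingular and $\frac1{25}I\preceq G_j\preceq4I$. From $m_j=Xz_j-Wz_j$ we get
$$G_jt_j=-X^\top P_j^2Wz_j=-\Big(\Gamma_j+\sum_k\delta_{kj}b_kb_k^\top\Big)z_j,\qquad|t_j|\le5|Bz_j|.\tag{4.2}$$

Next let $\Lambda_j=U^\top P_j^2\Delta$. Since $Xy_j-m_j=Ut_j+Wy_j$,
$$h_j=g_j+\Lambda_jz_j+(\Lambda_j+\Lambda_j^\top)t_j,\qquad g_j:=(P_jW)^\top P_j\Delta y_j+(P_j\Delta)^\top P_jWy_j.$$
Tangency gives $\Lambda_j=U^\top(P_j^2-I)\Delta-W^\top\Delta$. Therefore (S4), (S5) and (4.2) yield
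$$[\![h_j-g_j]\!]\le(\eta+\|W\|)(1+10L).\tag{4.3}$$

### 4.1 Geometry based on rows

For $b,d\in\mathbb R^r$, define
$$\psi(b)=\frac{|\Sigma b|^2}{2(1+|b|^2)},\qquad q(b,d)=\frac{d^2}{dt^2}\Big|_{t=0}\psi(b+td).$$
The next theorem says that the Hessian of $f$ is uniformly close to the Euclidean Hessian of $W\mapsto p\sum_i\psi(b_i)$.

**Theorem 4 (row formula for the Hessian).** Let $s\ge1$ and $\xi=\sqrt s\,(\eta+\sqrt p)\le1$. Suppose that $\|B\|\le3/4$, $\|B\Sigma\|\le2$ and $\|B\Sigma\|_F\le2\sqrt s$. Then every tangent vector $\Delta$ satisfies
$$\Big|H(X,\Delta)-\sum_{i=1}^mq(b_i,d_i)\Big|\le C\xi\,\|\Delta\Sigma\|_F^2.$$

*Proof.* By homogeneity, assume $\|\Delta\Sigma\|_F=1$. Set
$$K_i=(I+b_ib_i^\top)^{-1}=I-\frac{b_ib_i^\top}{1+|b_i|^2},\qquad R_i=(b_id_i^\top+d_ib_i^\top)K_i\Sigma.$$
Differentiating $\psi(b)=\frac12\operatorname{Tr}[\Sigma^2(I-(I+bb^\top)^{-1})]$ twice gives
$$q(b_i,d_i)=|\Sigma K_id_i|^2-\|K_i^{1/2}R_i\|_F^2.\tag{4.4}$$
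We will match these two terms with the two terms of (3.1).

From $|\Sigma b_i|\le2$ we get $\|(I-K_i)\Sigma\|_F\le1$. It follows that $|\Sigma K_id_i|\le2|\Sigma d_i|$ and $\|R_i\|_F\le3|\Sigma b_i||\Sigma d_i|$. Hence
$$\sum_i|\Sigma K_id_i|^2\le4,\qquad\sum_i\|R_i\|_F^2\le36,\qquad\sum_i\|R_i\|_F\le6\sqrt s.\tag{4.5}$$

*Step 1: the columns that observe a given row.* Fix $i$. For $j$ with $\delta_{ij}=1$, write
$$F_{ij}:=G_j-K_i^{-1}=(U^\top P_j^2U-I)+\Gamma_j+\Gamma_j^\top+S_{ij},\qquad S_{ij}=\sum_{k\ne i}\delta_{kj}b_kb_k^\top.$$
Since $0\preceq S_{ij}\preceq I$, we have $S_{ij}^2\preceq S_{ij}$. Thus
$$\|S_{ij}\|^2\le\sum_{k\ne i}\delta_{kj}|b_k|^2,\qquad|S_{ij}z_j|^2\le\sum_{k\ne i}\delta_{kj}(b_k^\top z_j)^2.$$
By (S3), for every $R$,
$$[\![\,\|S_{ij}\|Rv_j]\!]_i\le\zeta L\|R\|_F,\qquad[\![S_{ij}z_j]\!]_i\le\zeta L.$$
Also $\Gamma_j=\sqrt p\,U^\top(P_j^2-I)B$. So (S5), (S4) and $[\![\cdot]\!]_i\le p^{-1/2}[\![\cdot]\!]$ give
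$$[\![\,\|\Gamma_j\|Rv_j]\!]_i\le\eta L\|R\|_F,\qquad[\![\Gamma_jz_j]\!]_i\le\eta L.$$
Together with (S1), these bounds imply
$$[\![\,\|F_{ij}\|Rv_j]\!]_i\le C\xi\|R\|_F.\tag{4.6}$$

Using (4.2) and $K_i^{-1}(I-K_i)=b_ib_i^\top$, we find, for $\delta_{ij}=1$,
$$G_j(y_j-K_iz_j)=-(\Gamma_j+S_{ij})z_j+F_{ij}(I-K_i)\Sigma v_j.$$
Each term on the right has just been bounded, so
$$[\![y_j-K_iz_j]\!]_i\le C\xi.\tag{4.7}$$

*Step 2: the first term of (3.1).* Let $\alpha_j\in\mathbb R^m$ have $i$-th coordinate $p^{-1/2}\delta_{ij}d_i^\top K_iz_j$. By (4.7),
$$[\![P_j\Delta y_j-\alpha_j]\!]^2\le\sum_i|d_i|^2[\![y_j-K_iz_j]\!]_i^2\le C\xi^2.\tag{4.8}$$
Evaluating $[\![\alpha_j]\!]^2$ by (S2) and using (4.5), we obtain
$$[\![P_j\Delta y_j]\!]^2=\sum_i|\Sigma K_id_i|^2+O(\xi).\tag{4.9}$$

*Step 3: approximating $h_j$.* Let $\gamma_j\in\mathbb R^m$ have $k$-th coordinate $\delta_{kj}b_k^\top K_kz_j$. For any fixed $i$,
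$$P_jWy_j-\gamma_j=P_jW(y_j-K_iz_j)+\big(\delta_{kj}b_k^\top(K_i-K_k)\Sigma v_j\big)_{k\le m}.$$
Coordinate $i$ of the last vector vanishes, and (S3) applies to all its other coordinates. Moreover,
$$\Big(\sum_k|\Sigma(K_i-K_k)b_k|^2\Big)^{1/2}\le\|BK_i\Sigma\|_F+\|B\Sigma\|_F\le2L+1.$$
With (4.7), this gives $[\![P_jWy_j-\gamma_j]\!]_i\le C\xi$ for every $i$. Now define
$$\hat g_j=(P_jW)^\top\alpha_j+(P_j\Delta)^\top\gamma_j=p^{-1/2}\sum_i\delta_{ij}R_iv_j.$$
Then (4.1), (4.3) and (4.8) give $[\![h_j-\hat g_j]\!]\le C\xi$.

*Step 4: the second term of (3.1).* Expand
$$\sum_j\hat g_j^\top G_j^{-1}\hat g_j=\sum_{i,k}\frac1p\sum_j\delta_{ij}\delta_{kj}(R_iv_j)^\top G_j^{-1}R_kv_j.$$
By Cauchy–Schwarz, (S3) and (4.5), the terms with $i\ne k$ contribute at most $25\zeta^2(\sum_i\|R_i\|_F)^2\le C\xi^2$ in absolute value.

For $i=k$, use $\|G_j^{-1}-K_i\|\le25\|F_{ij}\|$. By Cauchy–Schwarz, (4.6) and (S2), replacing $G_j^{-1}$ by $K_i$ changes the $i$-th term by at most $C\xi\|R_i\|_F^2$. One more application of (S2) and (4.5) gives
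$$\sum_j\hat g_j^\top G_j^{-1}\hat g_j=\sum_i\|K_i^{1/2}R_i\|_F^2+O(\xi).$$
This quantity is $O(1)$, so by Step 3 the same estimate holds with $h_j$ in place of $\hat g_j$. Subtract it from (4.9) and apply (4.4). ∎

### 4.2 Convexity of a single row

It remains to find where $\psi$ is convex. Define $\beta=\beta(\kappa)>0$ by
$$\begin{cases}16(1-3\beta^2)=(\kappa-\kappa^{-1})^2(1+\beta^2)^3,&1\le\kappa\le\sqrt8,\\[2pt] \beta^2=1/(\kappa^2-1),&\kappa\ge\sqrt8.\end{cases}\tag{4.10}$$
The first equation has a unique positive solution, and $\beta^2$ decreases from $1/3$ at $\kappa=1$ to $1/7$ at $\kappa=\sqrt8$.

**Lemma 5 (convexity radius of $\psi$).** We have $\beta^2\le1/3$ and $\kappa^2\beta^2\le4/3$. For $0<\epsilon\le1/4$, the following hold.

1. If $|b|\le(1-\epsilon)\beta$, then $q(b,d)\ge c\epsilon|\Sigma d|^2$ for all $d$.
2. There are $b$ and $d\ne0$ with $|b|=(1+\epsilon)\beta$ and $q(b,d)\le-c\epsilon|\Sigma d|^2$.

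*Proof.* For $t,x\in[0,1]$, let $Q=1+t^2$ and
$$J(t,x)=\frac{4t^2(1-x^2)}Q+(\kappa-\kappa^{-1})\,xt\sqrt Q,\qquad J(t)=\max_{x\in[0,1]}J(t,x).$$
We claim that $J(\beta)=1$. The unconstrained maximizer in $x$ is $x_*=(\kappa-\kappa^{-1})Q^{3/2}/(8t)$. Take $t=\beta$.

- If $\kappa^2\le8$, then $x_*^2=(1-3\beta^2)/(4\beta^2)\le1$. So $J(\beta)=4\beta^2/Q+(\kappa-\kappa^{-1})^2Q^2/16=1$.
- If $\kappa^2\ge8$, then $x_*=\kappa^2/8\ge1$. So $J(\beta)=J(\beta,1)=1$.

The inequalities $J(\beta,0)\le1$ and $J(\beta,1)\le1$ give $\beta^2\le1/3$ and $(\kappa^2-1)\beta^2\le1$. Hence $\kappa^2\beta^2\le4/3$. Since $J(t)/t$ is nondecreasing on $(0,1]$,
$$J(t)\le1-\epsilon\ \text{ for }t\le(1-\epsilon)\beta,\qquad J((1+\epsilon)\beta)\ge1+\epsilon.\tag{4.11}$$

Now let $|d|=1$ and $t=|b|\le\frac54\beta$, so that $|\Sigma b|\le2$. Let $x$ be the sine of the angle between $b$ and $d$. Direct differentiation gives
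$$Q\,q(b,d)=|\Sigma a|^2-|\Sigma a'|^2,\qquad a=d-\frac{2\langle b,d\rangle}Qb,\quad a'=\frac b{\sqrt Q}.\tag{4.12}$$
The matrix $aa^\top-a'a'^\top$ has at most one positive eigenvalue $\lambda_+$ and at most one negative eigenvalue $-\lambda_-$. Set either to zero if it is absent. Computing the trace and the Gram determinant of $a,a'$ gives
$$\lambda_+-\lambda_-=\frac1Q-\frac{4t^2(1-x^2)}{Q^2},\qquad\lambda_+\lambda_-=\frac{t^2x^2}Q.$$

Because $I\preceq\Sigma^2\preceq\kappa^2I$, we have $Q\,q(b,d)\ge\lambda_+-\kappa^2\lambda_-$. If $r\ge2$, equality is attained for any prescribed $t$ and $x$: rotate the pair $(b,d)$ so that the positive and negative eigenvectors become $e_r$ and $e_1$. If $r=1$, equality is automatic and $x=0$ maximizes $J(t,x)$.

Compare the two factorizations
$$\frac{1-J(t,x)}Q=\big(\sqrt{\lambda_+}-\kappa\sqrt{\lambda_-}\big)\big(\sqrt{\lambda_+}+\kappa^{-1}\sqrt{\lambda_-}\big),$$
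$$\lambda_+-\kappa^2\lambda_-=\big(\sqrt{\lambda_+}-\kappa\sqrt{\lambda_-}\big)\big(\sqrt{\lambda_+}+\kappa\sqrt{\lambda_-}\big).$$
The second quantity has the same sign as the first and is at least as large in absolute value. By (4.11), we get $q(b,d)\ge\epsilon/4$ in case 1, and $q(b,d)\le-\epsilon/4$ for a suitable pair in case 2.

Finally, $|\Sigma(a-d)|\le2$ and $|\Sigma a'|\le2$, so (4.12) implies $|\Sigma d|^2\le2Q\,q(b,d)+16$. In case 1 this gives $|\Sigma d|^2\le Cq(b,d)/\epsilon$. In case 2 it gives $|\Sigma d|^2\le16$. Both claims follow. ∎

### 4.3 The convexity radius

Let $\rho_s$ be the supremum of all $\phi\le\pi/2$ such that every point of $\mathcal N_s(\phi)$ is nonsingular and has positive semidefinite Hessian.

**Theorem 6 (convexity radius).** Each of the following holds with high probability.

**(a)** If $C\mu r\log n/m\le p\le1$, then
$$c\,\frac{\sqrt p}\kappa\le\rho_1\le C\,\frac{\sqrt p}\kappa.$$
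Moreover, $f$ is $(\sigma_r^2/2)$-strongly geodesically convex on $\mathcal N_1(c\sqrt p/\kappa)$.

**(b)** Let $0<\epsilon\le1/4$ and $1\le s\le r$. If $C\epsilon^{-2}s\,\mu r\log n/m\le p\le c\epsilon^2/s$, then
$$(1-\epsilon)\,\beta(\kappa)\sqrt p\ \le\ \rho_s\ \le\ (1+\epsilon)\,\beta(\kappa)\sqrt p.$$
Moreover, $\operatorname{hess}f\succeq c\epsilon\sigma_r^2$ on $\mathcal N_s((1-\epsilon)\beta\sqrt p)$.

*Proof.* We begin with (b). Apply Lemma 1 with $\eta$ a small multiple of $\epsilon/\sqrt s$. By the choice of constants, $\xi/\epsilon$ is then as small as we wish.

*Lower bound in (b).* On $\mathcal N_s((1-\epsilon)\beta\sqrt p)$, every principal angle satisfies $\tan\theta_k\le(1+p)\theta_k$. Hence $\|B\|\le(1-\epsilon/2)\beta$ and $\|B\|_F\le\sqrt s\,\beta$. The hypotheses of Theorem 4 hold, and $|b_i|\le(1-\epsilon/2)\beta$ for every $i$. Lemma 5 gives
$$H(X,\Delta)\ge(c\epsilon-C\xi)\|\Delta\Sigma\|_F^2,$$
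which proves the claim.

*Upper bound in (b).* Take $b,d$ from Lemma 5(2), scaled so that $|\Sigma d|=1$. Let $w\in\mathbb R^m$ be the unit vector along $(I-UU^\top)e_1$. Since $|u_1|\le\eta$, we have $|w-e_1|\le2\eta$. Set
$$X=U+\sqrt p\,wb^\top,\qquad w'=w-\sqrt p\,Ub,\qquad\Delta=w'd^\top.$$
Then $X^\top\Delta=0$. Theorem 4 applies because $|b|\le3/4$ and $|\Sigma b|\le2$, and it gives
$$H(X,\Delta)=\sum_i(w_i')^2q(w_ib,d)+O(\xi).$$
By (4.12), the function $t\mapsto q(tb,d)$ is bounded and Lipschitz on $[-1,1]$, with absolute constants. Both $w$ and $w'$ are within $O(\xi)$ of $e_1$. Therefore $H(X,\Delta)=q(b,d)+O(\xi)<0$. The only nonzero principal angle of $[X]$ is $\arctan((1+\epsilon)\beta\sqrt p)$, which proves the upper bound.

For (a), take $\eta$ to be a sufficiently small absolute constant.

*Lower bound in (a).* On $\mathcal N_1(c\sqrt p/\kappa)$ we have $\|B\|\le L\le2c$. By (S2),
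$$[\![P_j\Delta z_j]\!]^2\in[1-\eta,1+\eta].$$
By (4.2) and (S2), both $[\![t_j]\!]_i$ and $[\![P_jWy_j]\!]_i$ are at most $6L$. So (4.1) and (4.3) give $[\![P_j\Delta y_j]\!]=1+O(\eta+L)$ and $[\![h_j]\!]=O(\eta+L)$. For small $c$ and $\eta$, (3.1) yields $H(X,\Delta)\ge1/2$.

*Upper bound in (a).* Part (b), with $s=1$ and $\epsilon=1/4$, covers $p\le p_0$ for an absolute constant $p_0$. If $p>p_0$ and $\kappa$ is below any fixed constant, the bound follows from $\rho_1\le\pi/2$. So assume that $p>p_0$ and that $\kappa$ is large.

Fix $L=3/\sqrt{p_0}$ and a unit vector $w\perp[U]$. Set
$$\tau=\frac{L\sqrt p}\kappa,\qquad W=\tau we_1^\top,\qquad w'=\frac{w-\tau Ue_1}{\sqrt{1+\tau^2}},\qquad\Delta=w'e_r^\top.$$
Then $\Delta$ is tangent, $\|\Delta\Sigma\|_F=1$, $\|B\Sigma\|_F=L$ and $\|B\|=L/\kappa$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\eta+1/\kappa\to0$.

By (4.2), (S2) and (S4), we have $[\![t_j]\!]_i\le CL(\eta+L/\kappa)$. Hence (4.1) and (4.3) give
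$$[\![P_j\Delta y_j]\!]=1+o(1),\qquad[\![h_j-\Delta^\top P_j^2Wz_j]\!]=o(1).$$
Since $\sum_j(e_1^\top v_j)^2=1$, Cauchy–Schwarz and (S2) give
$$\begin{aligned}[\![\Delta^\top P_j^2Wz_j]\!]&\ge\sum_j(e_1^\top v_j)\,e_r^\top\Delta^\top P_j^2Wz_j\\&=L\sqrt p\sum_iw_i'w_i[\![e_1^\top v_j]\!]_i^2\ \ge\ 3(\langle w',w\rangle-\eta)=3-o(1).\end{aligned}$$
As $G_j\preceq4I$, we conclude that $H(X,\Delta)\le1-9/4+o(1)<0$. This point lies within distance $\tau=L\sqrt p/\kappa$ of $[U]$. ∎

## 5 Global geometry of the partially observed case

The point that attains the radius in Theorem 6(b) has one unusually large row. It is natural to ask whether the fully observed picture returns once such points are excluded.

For $\nu\ge\mu$, let $\mathcal R_\nu$ consist of the subspaces whose orthonormal bases $X$ satisfy
$$\|X\|_{2,\infty}^2\le\frac{\nu r}m,\qquad\tfrac14I\preceq X^\top P_j^2X\preceq4I\quad\text{for all }j.$$
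Membership can be checked without knowing $M$. By the matrix Chernoff inequality, any fixed subspace satisfying the first condition belongs to $\mathcal R_\nu$ with high probability when $p\ge C\nu r\log n/m$.

### 5.1 Geometry based on principal angles

**Theorem 7 (landscape on well-sampled subspaces).** Let $0<\epsilon\le1/4$ and
$$p\ge C\epsilon^{-2}\kappa^4\,\frac{\nu^2r^2+\mu r\log n}m.$$
With high probability, $[U]\in\mathcal R_\nu$ and the following hold for all $[X]\in\mathcal R_\nu$.

**(a)** If $\theta\ge\pi/4+\epsilon$, then $\operatorname{hess}f([X])$ has an eigenvalue at most $-\epsilon\sigma_r^2/2$.

**(b)** If $\theta\le\pi/3$, then $\|\operatorname{grad}f([X])\|_F\ge\frac14\sigma_r^2\|\sin\Theta\|_F$. Consequently, every critical point in $\mathcal R_\nu$ other than $[U]$ is a strict saddle.

**(c)** Suppose also that $p\ge C\epsilon^{-1}\kappa^2\nu r/\sqrt m$. If $\tan\theta\le(1-\epsilon)/\kappa$, then $\operatorname{hess}f([X])\succeq\epsilon\sigma_r^2/4$.

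*Proof.* Here we scale $M$ so that $\sigma_1=1$, and take $X$ orthonormal. Put $\omega=\nu r/\sqrt{pm}$. The hypothesis lets us apply Lemma 1 with $\eta+\omega\le c\epsilon\sigma_r^2$. In particular, (S1) gives $[U]\in\mathcal R_\nu$.

Let $E_{ij}=\delta_{ij}/p-1$. For $p\ge C\log n/n$, we have $\|E\|\le C\sqrt{n/p}$ with high probability (Bandeira and van Handel, 2016).

*A mixing bound.* We use a deterministic inequality of the kind found in Bhojanapalli and Jain (2014) and Chen and Li (2019). Let $\circ$ be the entrywise product. If $F,F'$ have $m$ rows $f_i,f_i'$, and $\Phi$ has $n$ rows $\varphi_j$, then
$$\|F'^\top(E\circ F\Phi^\top)\|_F\le\|E\|\,\|\Phi\|_{2,\infty}\Big(\sum_i|f_i|^2|f_i'|^2\Big)^{1/2}.\tag{5.1}$$
Indeed, column $j$ on the left is $(\sum_iE_{ij}f_i'f_i^\top)\varphi_j$, and
$$\sum_j\Big\|\sum_iE_{ij}f_i'f_i^\top\Big\|_F^2\le\|E\|^2\sum_i|f_i|^2|f_i'|^2.$$

Call a matrix with $m$ rows *flat* if its row norms are $O(\sqrt{\nu r/m})$, and likewise with $n$ in place of $m$. If $\Phi$ and one of $F,F'$ are flat, then (5.1) is at most $C\omega$ times the Frobenius norm of the other. In particular, $\|E\circ F\Phi^\top\|\le C\omega$ for flat $F$ and $\Phi$. The transposed statements hold as well.

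*The least-squares coefficients.* Let $Y$ have rows $y_j$, and define
$$Y_0=M^\top X,\quad T=Y-Y_0,\quad N=(I-XX^\top)U\Sigma,\quad Z=M-XY^\top=NV^\top-XT^\top.$$
Since $|y_j|\le2|P_jm_j|\le3|v_j|$, the matrices $Y$, $Y_0$ and $T$ are flat. So are $X$, $V$ and $N$.

The normal equations $X^\top(Z+E\circ Z)=0$ give $T^\top=X^\top(E\circ Z)$. In terms of the rows $t_j$ of $T$, they read $G_jt_j=X^\top(P_j^2-I)Nv_j$. Applying (5.1) to these two forms yields
$$\|T\|\le\|E\circ Z\|\le C\omega,\qquad\|T\|_F\le C\omega\|N\|_F.\tag{5.2}$$

*The gradient.* By (3.1), $-\operatorname{grad}f=(I-XX^\top)(Z+E\circ Z)Y$. This equals
$$N\Sigma U^\top X+NV^\top T+(I-XX^\top)\big[(E\circ Z)T+(E\circ NV^\top)Y_0-(E\circ XT^\top)Y_0\big].$$
Row $i$ of $(E\circ NV^\top)V$ is row $i$ of $N$ multiplied by $p^{-1}\sum_j\delta_{ij}v_jv_j^\top-I$. So (S2) gives $\|(E\circ NV^\top)Y_0\|_F\le\eta\|N\|_F$. The three terms containing $T$ have Frobenius norm $O(\omega\|N\|_F)$, by (5.2) and the transpose of (5.1). Therefore
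$$\|\operatorname{grad}f\|_F\ge\big(\sigma_r\cos\theta-C(\eta+\omega)\big)\|N\|_F.$$
Since $\|N\|_F\ge\sigma_r\|\sin\Theta\|_F$, the inequality in (b) follows.

*The Hessian.* Let $\Delta$ be a unit tangent vector, and put $\chi=[\![P_j\Delta t_j]\!]$. By (S2),
$$[\![P_j\Delta y_j]\!]^2=\|\Delta X^\top M\|_F^2+O(\eta+\chi+\chi^2).$$
The vectors $h_j+\Delta^\top m_j$ and $(G_j-I)\Delta^\top m_j$ are, respectively, the columns of
$$X^\top(E\circ\Delta Y^\top)-\Delta^\top(E\circ Z)\qquad\text{and}\qquad X^\top\big(E\circ(X\Delta^\top U\Sigma)V^\top\big).$$
Both matrices have Frobenius norm $O(\omega)$, by (5.1) and (5.2). Since $\|G_j^{-1}\|\le4$, both families $(h_j)$ and $(G_j^{-1}h_j)$ are within $O(\omega)$ of $(-\Delta^\top m_j)$ in the norm $[\![\cdot]\!]$. Thus
$$|H(X,\Delta)-H_{\rm full}(X,\Delta)|\le C(\eta+\omega+\chi+\chi^2).\tag{5.3}$$

For (a), take $\Delta=wa^\top$ from Proposition 3, so that $H_{\rm full}\le-\epsilon\sigma_r^2$. We have $|P_jw|\le\sqrt2(|P_ju|+|P_jXa|)\le6$, and hence $\chi\le6\|T\|\le C\omega$. Now (5.3) proves (a). Since $\pi/4+\epsilon<\pi/3$, it also completes (b).

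For (c), Proposition 3 gives $H_{\rm full}\ge\epsilon\sigma_r^2/2$ for every unit tangent vector. Also
$$\chi\le p^{-1/2}\|T\|\le\frac{C\nu r}{p\sqrt m}\le c\epsilon\sigma_r^2.$$
So (5.3) proves (c). ∎

### 5.2 The square-root threshold

Part (c) requires far more samples than parts (a) and (b). This gap cannot be removed.

**Theorem 8 (failure of convexity below $n^{-1/2}$).** Let $M$ be the $n\times n$ all-ones matrix, and let $C\log n/n\le p\le1/(10\sqrt n)$. With high probability, there is $[x]\in\mathcal R_2$ with $\sin\theta\le3p\sqrt n$ at which the Hessian of $f$ has a negative eigenvalue.

*Proof.* Let $\Omega_j$ be the set of rows observed in column $j$, and let $\mathcal J=\{j:1\in\Omega_j\}$. Call a row $i\ne1$ *private* to $j\in\mathcal J$ if it is observed in column $j$ and in no other column of $\mathcal J$.

Conditionally on $\mathcal J$ with $|\mathcal J|\le2pn$, the rows $i\neq1$ are private to a given $j\in\mathcal J$ independently, each with probability at least $p(1-2p^2n)\ge0.98p$. By Chernoff bounds, with high probability:

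- $1\le|\mathcal J|\le2pn$;
- $0.9pn\le|\Omega_j|\le1.1pn$ for every $j$;
- every $j\in\mathcal J$ has at least $0.9pn$ private rows.

For each $j\in\mathcal J$, choose $\lfloor|\Omega_j|/2\rfloor$ of its private rows, and on them set
$$x_i=-\frac{\lceil|\Omega_j|/2\rceil}{\lfloor|\Omega_j|/2\rfloor}.$$
Set all other coordinates to $1$. Then $1\le|x_i|\le1.1$ for every $i$, so $[x]\in\mathcal R_2$. At most $1.1p^2n^2$ coordinates differ from $1$, so $\sin\theta\le|x-\mathbf 1|/\sqrt n\le3p\sqrt n$.

For $j\in\mathcal J$ we have $\sum_{i\in\Omega_j}x_i=0$, and hence $y_j=0$. It follows that $P_je_1y_j=0$ for every $j$. Apply (3.1) in the direction $e_1$. The first derivative vanishes, and $h_j=-1/p$ for $j\in\mathcal J$. Therefore $H(x,e_1)<0$.

Finally, let $\Delta=e_1-\lambda x$ with $\lambda=x_1/|x|^2$. This vector is tangent, and $[x+t\Delta]=[x+\frac t{1-\lambda t}e_1]$. Since the first derivative vanishes, $H(x,\Delta)=H(x,e_1)<0$. ∎

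## 6 Discussion

Three questions remain open.

**The constant at intermediate densities.** Theorem 6 gives the order of $\rho_1$ for every $p\ge C\mu r\log n/m$, but gives its constant only for small $p$. For $\kappa=1$, we do not know the curve that joins $\sqrt{p/3}$ to the value $\pi/4$ at $p=1$.

**Dependence on the rank.** For the Riemannian ball, the sampling rate in Theorem 6 has optimal order. For the larger set $\mathcal N_r$, part (b) needs an extra factor $r$ in the sampling rate, and also needs $p\lesssim1/r$. We have not shown that these restrictions are necessary, nor that the powers of $r$ and $\kappa$ in Theorem 7 are.

**Optimization.** Theorem 8 uses a subspace tailored to $\Omega$. It would be useful to know whether Riemannian gradient or Newton iterates for (1.1) avoid such subspaces, and so see the fully observed curvature even when $p\ll n^{-1/2}$.
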